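# Sharp Limits of Validity for R-estimators of Principal and Common Principal Components

Claude

*Autonomous unpublished manuscript*

**Abstract**

The R-estimators of (common) principal components of Hallin, Paindaveine and Verdebout are root-$n$ asymptotically normal under elliptical densities with finite Fisher information for both shape and location. We determine what remains when the condition on location is dropped. The dimension $k\ge2$ is fixed, the data are centered at Hettmansperger–Randles medians, and cross-information is estimated consistently. Consider monotone scores with $K(u)-K(0)\sim cu^\gamma$ at zero and moderate growth at one. The usual limit holds at all densities with finite shape information if and only if $K(0)=0$ and $\gamma\ge1/2$. For van der Waerden and Student scores, this means $k\le4$. For $k\ge5$, their worst-case rate is $n^{-(k+2)/(3k)}$, even arbitrarily close to the Gaussian. Giving score zero to a suitable vanishing fraction of the lowest ranks restores the usual limit. We also treat the preliminary shape estimator under every radial distribution without an atom at zero. It is always root-$n$ consistent, and we characterize when it has Tyler's limit law. Its limiting covariance is at most twice Tyler's, and the factor two is attained in every dimension.

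**Keywords and phrases:** common principal components, elliptical distributions, Hettmansperger–Randles median, lower bounds, R-estimation, Tyler's estimator.

## 1 Introduction

The principal directions of an elliptical distribution do not depend on its radial distribution, and one would like to estimate them under as few radial assumptions as possible. When the center is known, the shape estimator of Tyler (1987) needs none. Hettmansperger and Randles (2002) combined it with a median to estimate center and shape jointly. Starting from that pair, Hallin, Paindaveine and Verdebout (2014), hereafter HPV, built one-step R-estimators of principal components and of the common principal components (CPC) of Flury (1984). These need no moments and are efficient at a chosen density. With van der Waerden scores and a common radial density, they also dominate the Gaussian estimator.

HPV describe their results as valid under arbitrary elliptical distributions. Their propositions assume two things about the radial density: finite information for shape and finite information for location. The first is natural, since the efficiency bound is expressed through it. The second concerns a nuisance parameter and does not appear in the limit. It excludes, for instance, densities with a strong pole at the center.

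It is known that observations near the center can cause trouble. Tyler (1987) allowed a root-$n$ consistent location estimator when the radial distance has a finite inverse moment of order $3/2$. Dürre, Vogel and Tyler (2014) obtained sufficient conditions of the same kind for the spatial sign covariance matrix, and compared by simulation the effects of centering at the mean and at the spatial median. Nonstandard limits for the univariate median itself are classical (see Knight 1998). We know of no necessary conditions, and no limit theory beyond the sufficient ones, for the shape estimator or the R-estimators. Can the assumption on location information simply be removed?

We show that the answer depends on the score function and, for the usual scores, on the dimension.

(i) Under finite shape information alone, the Wilcoxon estimator always keeps its normal limit. The van der Waerden and Student estimators always keep it if and only if $k\le4$.

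(ii) For $k\ge5$, the error of the latter estimators is $o_P(n^{-(k+2)/(3k)})$, and no better rate holds for all densities. In our example, both the Gaussian estimator and the preliminary estimator are root-$n$ consistent. It is the rank-based step that destroys the rate.

(iii) Trimming the lowest ranks restores the normal limit, and hence efficiency at correctly specified densities, under finite shape information alone.

(iv) The preliminary shape estimator is root-$n$ consistent uniformly over all radial distributions, but it is not asymptotically distribution-free. Estimating the center can cost exactly half of its efficiency, and never more.

These results do not contradict the propositions of HPV, since the counterexamples have infinite location information. They show how far those propositions extend.

Section 2 gives the assumptions and the estimators. Section 3 treats the preliminary estimator, and Section 4 the R-estimators. Proofs are in the Appendix.

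## 2 Main assumptions and estimators

Throughout, $k\ge2$ and $m\ge1$ are fixed, and $|\cdot|$ is the Euclidean or Frobenius norm. For $x\ne0$ put
$$S(x):=x/|x|,\qquad T(x):=S(x)S(x)'-I/k,$$
and let $S(0)=0$, $T(0)=0$. The letter $U$ denotes a vector uniform on the unit sphere of $\mathbb R^k$.

### 2.1 Elliptical distributions

We observe $m$ independent i.i.d. samples
$$X_{i\nu}=\theta_i+d_{i\nu}V_i^{1/2}U_{i\nu},\qquad \nu=1,\dots,n_i .$$
Here $\det V_i=1$, and $d_{i\nu}>0$ has distribution function $F_i$ and is independent of $U_{i\nu}$. Let $n:=\sum_in_i$.

**Assumption (A1).** $V_i=\beta\Lambda_i\beta'$, with $\beta=(\beta_1,\dots,\beta_k)$ orthogonal and $\Lambda_i=\mathrm{diag}(\lambda_{i1},\dots,\lambda_{ik})$. For each $j\neq h$, at least one of the numbers
$$\omega_{i,jh}:=(\lambda_{ij}-\lambda_{ih})/(\lambda_{ij}\lambda_{ih})^{1/2},\qquad i=1,\dots,m,$$
is nonzero. Moreover, $n_i/n\to\kappa_i>0$.

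Ordinary principal components correspond to $m=1$.

The radial density is $g$ if $d$ has density proportional to $r^{k-1}g(r)$. With $\varphi_g:=-\dot g/g$, the informations for location and shape are
$$\mathcal I_k(g):=\mathrm E[\varphi_g^2(d)],\qquad \mathcal J_k(g):=\mathrm E[d^2\varphi_g^2(d)].$$
Let $\mathcal F_s$ be the class of positive, locally absolutely continuous radial densities on $(0,\infty)$ with $\mathcal J_k(g)<\infty$. This is what "finite shape information" means below. HPV also require $\mathcal I_k(g)<\infty$.

If $f$ is the density of $\log d$, then $(\dot f/f)(\log r)=k-r\varphi_g(r)$, so that
$$\mathcal J_k(g)=k^2+\int \dot f^2/f.\tag{2.1}$$

### 2.2 Score functions

**Assumption (A2).** Each score function $K$ is continuous on $[0,1)$, with $\int_0^1K=k$. Its total variation $K^*(u)$ on $[0,u]$ is finite, and is $O((1-u)^{-1/7})$ as $u\to1$.

We say that $K$ has *exponent* $\gamma>0$ if it is nondecreasing and $K(u)-K(0)\sim cu^\gamma$ as $u\to0$, for some $c>0$. The van der Waerden score is the $\chi^2_k$ quantile function. It and the Student scores satisfy (A2), vanish at zero, and have exponent $2/k$. The Wilcoxon score $2ku$ has exponent one.

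Let $K_g(u):=r\varphi_g(r)$ at $r=F^{-1}(u)$, and put $\mathcal J_k(K):=\int_0^1K^2$ and $\mathcal J_k(K,g):=\int_0^1KK_g$. Since $\int_p^1(K_g-k)=f(\log F^{-1}(p))\ge0$, a nondecreasing $K$ has $\mathcal J_k(K,g)\ge k^2$.

### 2.3 One-step R-estimators

An *HR estimator* for a sample $X_1,\dots,X_n$ is a pair $(\hat\theta,\hat V)$, with $\hat V$ positive definite of determinant one, such that
$$\Big|\sum_\nu S\big(\hat V^{-1/2}(X_\nu-\hat\theta)\big)\Big|+\Big|\sum_\nu T\big(\hat V^{-1/2}(X_\nu-\hat\theta)\big)\Big|=o_P(\sqrt n).\tag{2.2}$$
This covers all exact solutions of the Hettmansperger–Randles equations, and uniqueness is not needed. As in practice, the estimators are not discretized.

**Assumption (A3).** $\hat\theta_i$ is an HR location estimator in sample $i$. The orthogonal matrix $\hat\beta$ and the diagonal matrices $\hat\Lambda_i$, of determinant one, are root-$n$ consistent. The statistics $\hat{\mathcal J}_i$ converge in probability to $\mathcal J_k(K_i,g_i)>0$.

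HPV recommend obtaining $\hat\beta$ and $\hat\Lambda_i$ by inserting the HR shape matrices in Flury's likelihood. By (A1), that likelihood has a nondegenerate maximum at the true shapes, unique up to signs and order. Proposition 3.1 below therefore makes its maximizer root-$n$ consistent under all radial distributions.

Let $Y_{i\nu}:=(\hat\beta\hat\Lambda_i\hat\beta')^{-1/2}(X_{i\nu}-\hat\theta_i)$. Let $R_{i\nu}$ be the rank of $|Y_{i\nu}|$ in sample $i$, with ties broken arbitrarily. Define
$$\hat\Delta_i:=\frac1{\sqrt{n_i}}\sum_\nu K_i\Big(\frac{R_{i\nu}}{n_i+1}\Big)T(Y_{i\nu}),\qquad 
\hat\Theta_{hj}:=k(k+2)\frac{\sum_i\sqrt{n_i}\,\hat\omega_{i,jh}\,\hat\beta_j'\hat\Delta_i\hat\beta_h}{\sum_in_i\,\hat\omega_{i,jh}^2\,\hat{\mathcal J}_i},\tag{2.3}$$
with $\hat\Theta_{jj}=0$. This is the scoring step of HPV, written in coordinates. The R-estimator $\tilde\beta$ is the Gram–Schmidt orthonormalization of $\hat\beta(I+\hat\Theta)$.

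We say that $\tilde\beta$ has the *standard limit* if it is root-$n$ consistent and the variables $\sqrt n\,\beta_h'\tilde\beta_j$, $j<h$, converge jointly to independent centered normals with variances
$$k(k+2)\frac{\sum_i\kappa_i\omega_{i,jh}^2\,\mathcal J_k(K_i)}{\big(\sum_i\kappa_i\omega_{i,jh}^2\,\mathcal J_k(K_i,g_i)\big)^2}.\tag{2.4}$$
This is the limit in Propositions 3.2 and 4.1 of HPV.

## 3 The preliminary estimator

In this section there is one sample, and $F$ is any distribution function on $(0,\infty)$.

### 3.1 A uniform expansion

By rotational symmetry, there are functions $a$ and $b$ such that, for unit $v$ and $s\ge0$,
$$\mathrm E\,S(U-sv)=-a(s)v,\qquad \mathrm E\,T(U-sv)=b(s)T(v).$$

**Lemma 3.1** *The functions $a$ and $b$ are continuous distribution functions on $[0,\infty)$, with $a$ strictly increasing and $b(2)>0$. Moreover,*
$$\tfrac13\min(1,s)\le a(s)\le2\min(1,s),\qquad b(s)\le\min(a(s),s^2),$$
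*and each increment of $b$ is at most four times the corresponding increment of $a$.*

Put
$$a_F(t):=\mathrm E\,a(t/d),\qquad b_F(t):=\mathrm E\,b(t/d),\qquad M(t):=\mathrm E\min(1,t/d),$$
and $\psi_n(y):=\sqrt n\,b_F\big(a_F^{-1}(y/\sqrt n)\big)$ for $0\le y<\sqrt n$. By the lemma, $M/3\le a_F\le2M$. Also, $\psi_n$ is nondecreasing and 4-Lipschitz, with $0\le\psi_n(y)\le y$.

Finally, let
$$G_n:=n^{-1/2}\sum_\nu U_\nu,\qquad H_n:=n^{-1/2}\sum_\nu T(U_\nu).$$
These converge jointly to Gaussian limits $G$ and $H$, which are independent because $T$ is even. Tyler's estimator with known center has the limit $(k+2)H$.

**Proposition 3.1** *Let $F$ depend on $n$ in an arbitrary way. Any pair that minimizes the left-hand side of (2.2) to within one is an HR estimator. Every HR estimator satisfies, with $\hat\tau:=V^{-1/2}(\hat\theta-\theta)$,*
$$\sqrt n\,a_F(|\hat\tau|)S(\hat\tau)=G_n+o_P(1),\tag{3.1}$$
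$$\sqrt n\,(V^{-1/2}\hat VV^{-1/2}-I)=(k+2)\big\{H_n+\psi_n(|G_n|)T(G_n)\big\}+o_P(1).\tag{3.2}$$

The second term in (3.2) has a simple source. The median moves away from the center until it has balanced a sum of signs of size $\sqrt n$. Under a strong pole, it does so by leaving behind of the order of $\sqrt n$ observations. Their signs then point in similar directions, and this is enough to affect the shape at the root-$n$ scale.

### 3.2 Asymptotic results

**Proposition 3.2**

*(i) For any sequence of radial distributions, every subsequential limit of (3.2) has the form $(k+2)\{H+\psi(|G|)T(G)\}$, where $\psi$ is a locally uniform limit point of $(\psi_n)$. Its covariance is that of $(k+2)H$ multiplied by*
$$1+\mathrm E\,\psi^2(|G|)\in[1,2].$$
*For $k\ge3$, it is Gaussian only if $\psi=0$.*

*(ii) For fixed $F$, the limit is $(k+2)H$ if and only if*
$$F(t)=o(M(t))\quad\text{as }t\to0.\tag{3.3}$$

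*(iii) If $F$ is fixed and regularly varying at zero with index $\alpha\in[0,1)$, then $\psi_n(y)\to c_k(\alpha)y$, where*
$$c_k(\alpha)=\frac{\sqrt\pi\,\Gamma(1-\frac\alpha2)\,\Gamma(\frac{k+2}2)\,\Gamma(\frac{k+1+\alpha}2)}{\Gamma(\frac{1-\alpha}2)\,\Gamma(\frac{k+1}2)\,\Gamma(\frac{k+2+\alpha}2)}.$$
*In particular $c_k(0)=1$, so the factor two is attained for every $k$.*

Condition (3.3) holds whenever $\mathrm E[1/d]<\infty$, and also when $F(t)\asymp t$. It fails for Gaussian scale mixtures whose variance is gamma distributed with shape $\alpha/2<1/2$. For such mixtures and $k=2$, the variance factor $1+c_2^2(\alpha)$ is about $1.30$ at shape $1/4$ and $1.68$ at shape $1/10$.

## 4 R-estimation of principal components and CPC

Throughout this section, Assumptions (A1)–(A3) hold and $g_1,\dots,g_m\in\mathcal F_s$ are fixed.

### 4.1 The root-$n$ case

Let $\Delta_i^0:=n_i^{-1/2}\sum_\nu K_i(F_i(d_{i\nu}))T(U_{i\nu})$. Write $G_i$ and $\psi_i$ for the versions of $G_n$ and $\psi_n$ in sample $i$.

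**Proposition 4.1** *Suppose that, for each $i$, either $K_i^*(u)=O(\sqrt u)$ or $F_i(t)=O(t^2)$ at zero. Then $\tilde\beta$ is root-$n$ consistent and, for $j\ne h$,*
$$\sqrt n\,\beta_h'\tilde\beta_j=k(k+2)\frac{\sum_i\sqrt{\kappa_i}\,\omega_{i,jh}\,\beta_j'(\Delta_i^0+B_i)\beta_h}{\sum_i\kappa_i\omega_{i,jh}^2\,\mathcal J_k(K_i,g_i)}+o_P(1),\tag{4.1}$$
*with $B_i=K_i(0)\psi_i(|G_i|)T(G_i)$. The limit is standard if and only if, for each $i$ with $\Lambda_i\neq I$, either $K_i(0)=0$ or $F_i$ satisfies (3.3).*

Bounded densities in $\mathcal F_s$ thus always give the standard limit. Under a pole, even correctly specified scores can fail. Take $m=1$ and
$$g(r)=r^{\alpha-k}e^{-r^2/2},\qquad0<\alpha<1.\tag{4.2}$$
Then $d^2\sim\chi^2_\alpha$ and $\mathcal J_k(g)=k^2+2\alpha$. The score $K_g$ has exponent $2/\alpha$, and $K_g(0)=k-\alpha$. The R-estimator based on $K_g$ exceeds the efficiency bound by the factor
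$$1+c_k^2(\alpha)\frac{(k-\alpha)^2}{k^2+2\alpha},$$
which tends to two as $\alpha\to0$.

### 4.2 The worst-case rate

The square-root condition in Proposition 4.1 cannot be replaced by any smaller power.

**Proposition 4.2** *Let $K_1=\dots=K_m=K$ have exponent $\gamma<1/2$.*

*(i) For all $g_1,\dots,g_m\in\mathcal F_s$, we have $|\tilde\beta-\beta|=o_P(n^{-(1+\gamma)/3})$.*

*(ii) Let $\eta_n\to0$ be any positive sequence. There are $g\in\mathcal F_s$ and a subsequence of sample sizes along which, under $g_1=\dots=g_m=g$,*
$$\frac{|\tilde\beta-\beta|}{\eta_n\,n^{-(1+\gamma)/3}}\to\infty\quad\text{in probability}.$$
*The density $g$ is infinitely differentiable on $(0,\infty)$, has Gaussian tails, and satisfies $\mathrm E[1/d]<\infty$. The corresponding distribution can be taken arbitrarily close to the Gaussian in total variation.*

In this example the HR shape matrices have Tyler's usual limit, and the estimator based on empirical covariances is root-$n$ consistent. The failure occurs even if the cross-information is known. It is an asymptotic phenomenon, and it sets in slowly when $\gamma$ is near $1/2$.

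The example adds thin shells near the center of a Gaussian distribution. A shell of mass $p$ and relative width $w$ costs about $p/w^2$ in shape information, so $w$ can be almost as small as $\sqrt p$. With radius about $p$, the shell is thinner than the location error when $p$ is about $n^{-1/3}$. The ranks within it are then determined by direction instead of distance, which biases the estimator by about $p^{1+\gamma}$.

Proposition 4.1, the density (4.2) and Proposition 4.2(ii) together give the following characterization.

**Corollary 4.1** *Let $K_1=\dots=K_m=K$ have exponent $\gamma$. The standard limit holds at all $g_1,\dots,g_m\in\mathcal F_s$ if and only if $K(0)=0$ and $\gamma\ge1/2$. It therefore holds on this class for Wilcoxon scores in every dimension, and for van der Waerden and Student scores if and only if $k\le4$.*

### 4.3 Trimmed scores

**Proposition 4.3** *Let $u_n\to0$ with $n^{1/6}u_n\to\infty$, and replace $K_i(u)$ in (2.3) by $K_i(u)\mathbf 1\{u>u_n\}$. The resulting estimator has the standard limit (2.4) at all $g_1,\dots,g_m\in\mathcal F_s$.*

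When $K_i=K_{g_i}$ satisfies (A2), (2.4) is the inverse Fisher information of the model in which locations and radial densities are known. The efficiency of HPV is thus attainable with no condition on location information.

In the settings of Propositions 4.1 and 4.3, a consistent $\hat{\mathcal J}_i$ is easy to obtain. Fix a nonzero traceless symmetric matrix $E$, and let $\hat\Delta_i^E$ be computed from the residuals $\exp(E/\sqrt{n_i})Y_{i\nu}$. The Appendix shows that one may take
$$\hat{\mathcal J}_i:=k(k+2)\,\mathrm{tr}\big(E(\hat\Delta_i^E-\hat\Delta_i)\big)/(2|E|^2).\tag{4.3}$$

## A Appendix

When a single sample is involved, we drop the index $i$ and standardize, so that $X=dU$. The criterion (2.2) is invariant under this change. The symbols $\theta=tv$, with $|v|=1$, and $A$ then denote a candidate center and a candidate inverse square root of the shape. The matrix $A$ is positive definite, with determinant one unless stated otherwise.

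Consider the entries of
$$S(A(x-\theta)),\qquad \mathbf 1\{|A(x-\theta)|>r\},\qquad \mathbf 1\{|A(x-\theta)|>r\}\,T(A(x-\theta)),$$
as functions of $x$. They form a bounded semialgebraic family, hence a VC-subgraph class (Goldberg and Jerrum 1995). Let $\mathcal C$ consist of these functions and their differences, and let $\mathbb G_n$ be the empirical process. The uniform covering numbers of $\mathcal C$ are polynomial. Hence $\mathrm E\sup_{\mathcal C}|\mathbb G_n\phi|\le C$ and, by Theorem 2.1 of van der Vaart and Wellner (2011),
$$\mathrm E\sup_{\phi\in\mathcal C,\ \mathrm E\phi^2\le\sigma^2}|\mathbb G_n\phi|\le C\Big(\sigma\sqrt{\log(e/\sigma)}+\frac{\log(e/\sigma)}{\sqrt n}\Big),\qquad0<\sigma\le1.\tag{A.1}$$
In these two bounds, $C$ depends only on $k$.

**Proof of Lemma 3.1.** Let $x=v'U$ and $c_s:=v'S(sv-U)=(s-x)/|U-sv|$. Then
$$a=\mathrm Ec_s,\qquad b=\frac{k\,\mathrm Ec_s^2-1}{k-1},\qquad \partial_sc_s=\frac{1-x^2}{|U-sv|^3},\qquad1-c_s^2=\frac{1-x^2}{|U-sv|^2}.$$
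Thus $c_s$ increases strictly from $-x$ to $1$. This gives continuity, the limits at $0$ and $\infty$, strict monotonicity of $a$, and the bound on increments.

Weighting the law of $x$ by $1-x^2$ raises the dimension by two. With $U^+$ uniform on the unit sphere of $\mathbb R^{k+2}$, we obtain
$$a(s)=(1-1/k)\int_0^s\mathrm E|U^+-yv|^{-3}dy,\qquad b(s)=1-\mathrm E|U^+-sv|^{-2}.$$
The last expectation is the mean of $|\cdot-v|^{-2}$ over the sphere of radius $s$ about the origin. This function is superharmonic in $\mathbb R^{k+2}$, so $b$ is nondecreasing. Clearly $b(2)>0$. Jensen's inequality gives
$$a(s)\ge(1-1/k)\,s/\sqrt{1+s^2},\qquad b(s)\le s^2/(1+s^2).$$
The upper bound on $a$ follows from $|S(y-z)-S(y)|\le2\min(1,|z|/|y|)$.

It remains to show that $b\le a$. For $s\ge1$ we have $c_s\ge0$, so $b\le\mathrm Ec_s^2\le a$. For $s<1$ and $k\ge4$, the last display suffices. For $s<1$ and $k\le 3$, Newton's shell theorem gives $b=0$ if $k=2$, and $a=2s/3\ge s^2/(1+s^2)$ if $k=3$. $\square$

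**Lemma A.1** *Along any sequence of triples $(A,\theta,F)$ such that $\mathrm E\,S(A(X-\theta))\to0$ and $\mathrm E\,T(A(X-\theta))\to0$, we have $A\to I$ and $M(|\theta|)\to0$.*

**Proof.** Rotate so that $v$ is fixed. The law $\mu$ of $S(X-\theta)$ is a mixture, over $s=t/d$, of the laws $\mu_s$ of $S(U-sv)$. For $s\ge1$, $\mu_s$ is carried by $\{v'z<0\}$. For $s<1$, projecting the sphere from the point $sv$ shows that $\mu_s$ has density
$$(\varrho-sv'z)^{k-1}/\varrho,\qquad \varrho:=\big(1-s^2+s^2(v'z)^2\big)^{1/2},$$
with respect to the uniform law. When $v'z>0$, this is at most one and at most its value at $-z$. Hence $\mu=\mu^0+\mu^+$, where $\mu^0$ is symmetric and bounded by the uniform law, and $\mu^+\ge0$ is carried by $\{v'z<0\}$.

Rescale $A$ to have operator norm one. Pass to a subsequence along which $A\to A_\infty$ and the law of $s$ converges on $[0,\infty]$. Then $\mu$ converges weakly to a law $\bar\mu$ which, apart from a possible atom at $-v$, gives no mass to proper subspaces.

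Let $w:=S(A^{-1}v)$, so that
$$w'S(Az)=\frac{v'z}{|A^{-1}v|\,|Az|}.$$
This function is odd, so the first hypothesis gives
$$\int|w'S(Az)|\,d\mu^+\to0.\tag{A.2}$$
The second hypothesis then gives $\int(w'S(Az))^2d\mu^0\to1/k$. If $|A^{-1}v|\to\infty$ along a further subsequence, the integrand would tend to zero almost everywhere, a contradiction. So $A^{-1}v$ is bounded, $v$ lies in the range of $A_\infty$, and $A_\infty v\ne0$.

Consequently $\bar\mu(\ker A_\infty)=0$, and passing to the limit gives $\int T(A_\infty z)\,d\bar\mu=0$. This forces $A_\infty$ to be nonsingular. Now (A.2) yields $a_F(t)=\int|v'z|\,d\mu^+\to0$. Hence $M(t)\to0$ and $\bar\mu$ is uniform.

Finally, $\mathrm E\,T(A_\infty U)=0$ implies that $A_\infty$ is scalar. Otherwise a leading eigenvector $e$ would satisfy $(e'S(A_\infty U))^2>(e'U)^2$ almost surely. $\square$

**Proof of Proposition 3.1.** For $A$ near $I$, the maps $z\mapsto S(Az)-z$ and $z\mapsto T(Az)-T(z)$ are $C|A-I|$-Lipschitz on the sphere. Also $\mathrm E|S(X-\theta)-U|\le2M(t)$. Therefore, uniformly in $F$,
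$$\mathrm E\,S(A(X-\theta))=-a_F(t)v+O(|A-I|M(t)),$$
$$\mathrm E\,T(A(X-\theta))=\frac{2(A-I)}{k+2}+b_F(t)T(v)+O\big(|A-I|^2+|A-I|M(t)\big).\tag{A.3}$$
The linear term follows from $\mathrm{tr}(A-I)=O(|A-I|^2)$ and from the identity
$$\mathrm E[T(U)\,U'EU]=\frac{2E}{k(k+2)}\quad\text{for traceless symmetric }E.\tag{A.4}$$

At an HR estimator, with $A=\hat V^{-1/2}$, both population expectations are $O_P(n^{-1/2})$. Lemma A.1 gives $|A-I|+M(t)=o_P(1)$. Thus $S(A(X-\theta))$ and $T(A(X-\theta))$ approach $U$ and $T(U)$ in $L^2$. By (A.1), their empirical processes equal $G_n+o_P(1)$ and $H_n+o_P(1)$.

The first line of (A.3) now gives (3.1). Since $\psi_n$ is 4-Lipschitz and $G\ne0$ almost surely,
$$\sqrt n\,b_F(t)T(v)=\psi_n(|G_n|)T(G_n)+o_P(1).\tag{A.5}$$
The second line of (A.3) then gives $A-I=O_P(n^{-1/2})$, and (3.2) follows from $\hat V=A^{-2}$.

For existence, take
$$\theta=a_F^{-1}(|G_n|/\sqrt n)\,S(G_n),\qquad A=\exp\Big(-\frac{k+2}{2\sqrt n}\{H_n+\psi_n(|G_n|)T(G_n)\}\Big).$$
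The same expansions show that the criterion in (2.2) is $o_P(\sqrt n)$ at this point. Hence so is its infimum. $\square$

**Proof of Proposition 3.2.** (i) The form of the limits follows from the Arzelà–Ascoli theorem. The variables $H$, $|G|$ and $S(G)$ are independent, $T(G)$ is centered with the covariance of $H$, and $\mathrm E|G|^2=1$. This gives the covariance. For $k\ge3$, the product of the entries $(1,2)$, $(2,3)$ and $(1,3)$ of the limit has expectation
$$(k+2)^3\,\mathrm E\psi^3(|G|)\,\mathrm E[U_1^2U_2^2U_3^2],$$
where subscripts denote coordinates. This is positive unless $\psi=0$.

(ii) By (i), the limit is $(k+2)H$ exactly when $\psi_n\to0$. By monotonicity, this means $b_F=o(a_F)$, or equivalently $b_F=o(M)$. For $L\ge1$ we have $M(Lt)\le LM(t)$ and
$$b(2)F(t/2)\le b_F(t)\le F(Lt)+M(t)/L.$$
These inequalities show that $b_F=o(M)$ is equivalent to (3.3).

(iii) Let $\xi_a$ and $\xi_b$ have distribution functions $a$ and $b$. Both have finite inverse moments of every order below one. Since $a_F(t)=\mathrm EF(t/\xi_a)$, Potter's bounds and dominated convergence give $a_F(t)/F(t)\to\mathrm E\xi_a^{-\alpha}$, and likewise for $b$. So the claim holds with $c_k(\alpha)=\mathrm E\xi_b^{-\alpha}/\mathrm E\xi_a^{-\alpha}$.

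To compute this ratio, multiply both variables by an independent $\chi_k$, which leaves it unchanged. This amounts to replacing $U$ by a standard normal vector in the proof of Lemma 3.1. With $Z$ standard normal in $\mathbb R^{k+2}$, the density of $\xi_a\chi_k$ is therefore $(k-1)\mathrm E|Z-sv|^{-3}$, and the survival function of $\xi_b\chi_k$ is $k\,\mathrm E|Z-sv|^{-2}$. The Laplace transform of the noncentral chi-square gives
$$\mathrm E|Z-sv|^{-q}\ \propto\ \int_0^1u^{q/2-1}(1-u)^{(k-q)/2}e^{-us^2/2}\,du .$$
Hence $\xi_a\chi_k$ and $\xi_b\chi_k$ are distributed as $\chi_1/\sqrt{W_1}$ and $\chi_2/\sqrt{W_2}$, with independent factors, where $W_1\sim\mathrm{Beta}(1,\frac{k-1}2)$ and $W_2\sim\mathrm{Beta}(1,\frac k2)$. Taking moments of order $-\alpha$ gives the formula. $\square$

From now on $g\in\mathcal F_s$ is fixed, and constants may depend on it. Let $r(p)$ be the $p$-quantile of $|X-\theta|$, with $r(0)=0$. Put
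$$D(p;\theta):=\mathrm E\big[\mathbf 1\{|X-\theta|>r(p)\}T(X-\theta)\big],\qquad\varepsilon(p):=\min(1,t/r(p)),$$
and $\iota(r):=\int_{-\infty}^{\log r}\dot f^2/f$. Note that $\iota$ is bounded and $\iota(0+)=0$.

**Lemma A.2** *The function $D(\cdot;\theta)$ is 1-Lipschitz, with $D(0;\theta)=b_F(t)T(v)$. The function $\varepsilon$ is nonincreasing, with $\int_0^1\varepsilon\le2M(t)$. Moreover,*
$$|D(p;\theta)|\le CM(t)+C\varepsilon(p)\sqrt{p\,\iota(2r(p))},\qquad|D(p;\theta)|\le C\varepsilon(p)^{3/2}.$$

**Proof.** The first statement holds because $|T|\le1$. For the second,
$$\int_0^1\varepsilon=\mathrm E\min(1,t/|X-\theta|)\le\mathrm E\min(1,2t/d)\le 2M(t).$$

Write $r=r(p)$, $\varepsilon=\varepsilon(p)$ and $\chi(X)=\mathbf 1\{|X-\theta|>r\}$. Split $D=D_1+D_2$, where
$$D_1:=\mathrm E[\chi(X)T(U)],\qquad D_2:=\mathrm E\big[\chi(X)\{T(X-\theta)-T(U)\}\big].$$
We always have $|D_2|\le CM(t)$. If $r<4t$, then $|D_1|\le F(5t)\le5M(t)$ because $\mathrm E\,T(U)=0$. The second bound is trivial in this case.

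Suppose now that $r\ge4t$. Solving the quadratic inequality $|dU-\theta|\le r$ shows that $\chi(X)=0$ exactly when $\log d\le y+\zeta$, where
$$e^y=\sqrt{r^2-t^2},\qquad\zeta=\operatorname{arcsinh}(te^{-y}v'U).$$
The variable $\zeta$ is odd in $U$, and $|\zeta|\le2\varepsilon$. Let
$$\pi(U):=\int_{y-|\zeta|}^{y+|\zeta|}f=\mathrm P\big(\chi(X)\ne\chi(-X)\mid U\big).$$
We have $p=\mathrm EF(e^{y+\zeta})$, and $f\le\int|\dot f|<\infty$. Hence $\mathrm E\pi(U)\le\min(2p,C\varepsilon)$.

Since $T(U)$ is even and centered,
$$D_1=-\tfrac12\mathrm E\big[\{F(e^{y+\zeta})+F(e^{y-\zeta})-2F(e^y)\}T(U)\big].$$
By Cauchy–Schwarz, the term in braces is bounded in absolute value by
$$|\zeta|\int_{y-|\zeta|}^{y+|\zeta|}|\dot f|\le2\varepsilon\sqrt{\iota(2r)\pi(U)} .$$
Thus $|D_1|\le C\varepsilon\sqrt{\iota(2r)\min(p,\varepsilon)}$, which proves the first bound.

Where $\chi(X)=1$, we have $t/d\le4\varepsilon/3\le1/3$. There, $T(X-\theta)-T(U)$ equals $t/d$ times a bounded odd function of $U$, up to $O(\varepsilon^2)$. Pairing $X$ with $-X$ gives $|D_2|\le C\varepsilon\,\mathrm E\pi(U)+C\varepsilon^2\le C\varepsilon^2$. This proves the second bound. $\square$

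The next lemma writes the score as a mixture of steps, as in Pyke and Shorack (1968).

**Lemma A.3** *Let $\theta$ and $A$ be random, with $M(|\theta|)+|A-I|=O_P(n^{-1/2})$. Let $\Delta$ be the rank statistic in (2.3), computed from $Y_\nu=A(X_\nu-\theta)$. Then*
$$\Delta=\Delta^0+\frac{2\mathcal J_k(K,g)}{k(k+2)}\sqrt n(A-I)+B+o_P(1),$$
$$B:=\sqrt n\Big\{K(0)D(0;A\theta)+\int_0^{n/(n+1)}D(\hat p;A\theta)\,dK(p)\Big\},\tag{A.6}$$
*for a random function $\hat p$ of $p$ with $\sup_p|\hat p-p|=O_P(n^{-1/2})$. For trimmed scores, the same holds with $K$ replaced by the trimmed score in $B$ only.*

**Proof.** For $0\le p<n/(n+1)$, let
$$W(p):=n^{-1/2}\sum_\nu\mathbf 1\{R_\nu>(n+1)p\}T(Y_\nu),$$
so that $\Delta=K(0)W(0)+\int W\,dK$. Let $\hat r$ be the $\lfloor(n+1)p\rfloor$-th smallest $|Y_\nu|$, or zero if this index is zero. Put
$$\phi_p(x):=\mathbf 1\{|x-A\theta|>\hat r\}T(x-A\theta).$$
Almost surely, no ellipsoid passes through more than $k(k+3)/2$ observations, so ties are negligible. Uniformly in $p$,
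$$W(p)=\mathbb G_n[\phi_p(A\,\cdot)]+\sqrt n\,\mathrm E\phi_p(AX)+O(n^{-1/2}),$$
where expectations are taken over an independent copy $X$.

Let $\xi_A$ be the square root of the density of $AX$, so that $\xi_A(x)=\xi_I(A^{-1}x)$. The maps $\xi\mapsto\xi(A^{-1}\cdot)$ are isometries of $L^2$, strongly continuous in $A$. The derivative at $I$ in a traceless direction $E$ is $\frac12K_g(F(d))(U'EU)\xi_I$, which is square integrable because $\mathcal J_k(g)<\infty$. Hence $A\mapsto\xi_A$ is differentiable in $L^2$ at $I$.

In particular, the laws of $AX$ and $X$ are at Hellinger distance $O_P(n^{-1/2})$. Together with the VC bound, this shows that $\hat p:=\mathrm P(|X-A\theta|\le\hat r)$ satisfies $\sup_p|\hat p-p|=O_P(n^{-1/2})$. By definition, $\mathrm E\phi_p(X)=D(\hat p;A\theta)$.

Since $F$ is continuous, both $\phi_p(AX)$ and $\phi_p(X)$ approach $\mathbf 1\{F(d)>p\}T(U)$ in $L^2$, uniformly in $p$. From (A.1), $L^2$ differentiability and (A.4), we obtain
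$$W(p)=\frac1{\sqrt n}\sum_\nu\mathbf 1\{F(d_\nu)>p\}T(U_\nu)+\frac{2\int_p^1K_g}{k(k+2)}\sqrt n(A-I)+\sqrt nD(\hat p;A\theta)+e_n(p),\tag{A.7}$$
with $\sup_p|e_n(p)|=o_P(1)$.

We also need to control $e_n$ near one. Work on the event where the $O_P(n^{-1/2})$ quantities above are at most $Ln^{-1/2}$, and allow constants to depend on $L$. Both $\phi_p(AX)$ and $\phi_p(X)$ then vanish outside events of probability at most $\sigma_p^2:=1-p+Cn^{-1/2}$. Cauchy–Schwarz, applied to $(\xi_A-\xi_I)(\xi_A+\xi_I)$, gives
$$\sqrt n\,|\mathrm E\phi_p(AX)-\mathrm E\phi_p(X)|\le C\sigma_p.$$
Also $|\int_p^1K_g|\le C\sigma_p$. By (A.1), the expectation of $|e_n(p)|$ on our event is at most $C\sigma_p^{2/3}$. By (A2),
$$\int_{1-\delta}^{n/(n+1)}\sigma_p^{2/3}\,dK^*(p)\le C\delta^{1/3-1/7}+Cn^{1/7-1/6}.$$
Hence $\int|e_n|\,dK^*=o_P(1)$.

Now integrate (A.7) against $dK$, and add $K(0)$ times its value at zero. The first two terms give $\Delta^0$ and the drift, for the score $K(\min(u,n/(n+1)))$. This score converges to $K$ in $L^2$, which proves the claim. Trimming preserves this convergence and increases $K^*$ by at most a constant. $\square$

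**Proof of Propositions 4.1, 4.2(i) and 4.3.**

*Reduction to the bias.* Write $\hat\beta=\beta(I+\Theta^0)+O_P(n^{-1})$, with $\Theta^0$ antisymmetric. In sample $i$, take the polar decomposition
$$(\hat\beta\hat\Lambda_i\hat\beta')^{-1/2}V_i^{1/2}=O_iA_i .$$
Both factors are $I+O_P(n^{-1/2})$, and
$$2\beta_j'(A_i-I)\beta_h=-\omega_{i,jh}\Theta^0_{hj}+O_P(n^{-1}),\qquad j\neq h.$$
By (3.1), Lemma A.3 applies, and $\hat\Delta_i=O_i\Delta O_i'$. On substitution in (2.3), the drift terms contribute $-\Theta^0+o_P(n^{-1/2})$. Gram–Schmidt changes $\hat\beta(I+\hat\Theta)$ by $O(|\hat\Theta|^2)$, because this matrix is that close to the orthogonal matrix $\hat\beta e^{\hat\Theta}$.

It follows that, whenever all $B_i=o_P(\sqrt n)$,
$$\text{(4.1) holds with }B_i\text{ given by (A.6) and remainder }o_P\Big(1+\sum_i|B_i|\Big),\tag{A.8}$$
and $\sqrt n|\tilde\beta-\beta|=O_P(1+\sum_i|B_i|)$.

*Bounds on the integrand.* Apply Lemma A.2 with center $A\theta$, and abbreviate $D(\hat p)=D(\hat p;A\theta)$. Put $\lambda:=Ln^{-1/2}$. For large $L$, with probability close to one, both $M(|A\theta|)$ and $\sup_p|\hat p-p|$ are at most $\lambda$. We work on this event. Then $\int_0^1\varepsilon\le2\lambda$, and so $\varepsilon(p)\le2\lambda/p$.

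For $p\le2\lambda$, we have $|D(\hat p)|\le C\lambda$. For $p>2\lambda$, we have $p/2\le\hat p\le2p$. Fix a small $u$ and let $\iota_u:=\iota(4F^{-1}(2u))$, which tends to zero with $u$. For large $n$, Lemma A.2 gives
$$|D(\hat p)|\le C\lambda+C\min\big\{p,\ \varepsilon(p/2)\sqrt{p\,\iota_u}\big\},\qquad p\le u,\tag{A.9}$$
$$|D(\hat p)|\le C(\lambda/p)^{3/2},\qquad p>2\lambda.\tag{A.10}$$
By (A.10) and (A2), the range $p>u$ contributes $O(\lambda^{3/2}n^{1/7})=o(\lambda)$ to the integral in (A.6).

*Proposition 4.1.* If $K^*(u)=O(\sqrt u)$, then $\int_0^x\sqrt p\,dK^*\le Cx$ for small $x$. Since $\varepsilon$ is nonincreasing,
$$\int_0^u\varepsilon(p/2)\sqrt p\,dK^*(p)\le C\int_0^u\varepsilon(p/2)\,dp\le C\lambda .$$
If instead $F(t)=O(t^2)$, then $p\le F(r(p)+t)$ gives $\varepsilon(p)\sqrt p\le Ct\le C\lambda$, and the left-hand side is again at most $C\lambda$. In both cases, the range $p\le u$ contributes at most $C\lambda(K^*(u)+\sqrt{\iota_u})$. Letting $u\to0$ shows that the integral in (A.6) is $o_P(n^{-1/2})$.

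The function $b(s)/\min(1,s)$ is continuous on $[0,\infty]$. Therefore $b_F(|A\theta|)=b_F(|\theta|)+o_P(M(|\theta|))$. By (A.5),
$$B=K(0)\psi_n(|G_n|)T(G_n)+o_P(1),$$
which proves (4.1).

By parity, $\Delta_i^0$ and $G_i$ are asymptotically independent. Every subsequential limit of (4.1) thus has the variances (2.4), with $\mathcal J_k(K_i)$ increased by $K_i(0)^2\,\mathrm E\psi^2(|G|)$ for a limit point $\psi$ of $\psi_i$. The criterion now follows from the proof of Proposition 3.2(ii).

*Proposition 4.2(i).* Put $p_*:=(\lambda\sqrt{\iota_u})^{2/3}$. Splitting the integral at $p_*$ and using $K^*(p)=O(p^\gamma)$ with $\gamma<1/2$, we find
$$\int_0^u\min\big\{p,\lambda\sqrt{\iota_u/p}\big\}\,dK^*(p)\le Cp_*^{1+\gamma}=C(L^2\iota_u/n)^{(1+\gamma)/3}.$$
All other contributions to $B/\sqrt n$ are $O(\lambda)=o(n^{-(1+\gamma)/3})$. Let $u\to0$ and apply (A.8).

*Proposition 4.3.* The trimmed score vanishes at zero and has no variation below $u_n$. By (A.10),
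$$|B|\le C\sqrt n\,\big\{(\lambda/u_n)^{3/2}+\lambda^{3/2}n^{1/7}\big\}\to0,$$
and (A.8) gives the standard limit.

*Consistency of (4.3).* Perturbing the residuals adds $E/\sqrt{n_i}+O_P(n^{-1})$ to $A_i$. In the settings of Propositions 4.1 and 4.3, the expressions just obtained show that this changes $B_i$ by $o_P(1)$. Lemma A.3 then gives the claim. $\square$

**Proof of Proposition 4.2(ii).**

*The density.* Fix a large $\ell_0$. Choose integers $N_\ell$, $\ell\ge\ell_0$, growing so fast that $\eta_{N_\ell}\le\ell^{-5}$ and that
$$p_\ell:=\ell^{-8/3}N_\ell^{-1/3}$$
satisfies $p_\ell\le e^{-\ell}$ and $p_{\ell+1}\le p_\ell^2$. Put $\rho_\ell:=\ell^2p_\ell$ and $w_\ell:=\ell\sqrt{p_\ell}$.

Let $Z$ have an infinitely differentiable density supported in $[-1,1]$, with finite Fisher information. With probability $p_\ell$, let $d=\rho_\ell e^{w_\ell Z}$; we call this component the $\ell$-th shell. With the remaining probability, let $d\sim\chi_k$.

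Fisher information is convex and $\sum p_\ell/w_\ell^2=\sum\ell^{-2}<\infty$. So (2.1) gives $g\in\mathcal F_s$. Similarly, $\sum p_\ell/\rho_\ell<\infty$ gives $\mathrm E[1/d]<\infty$. The total variation distance to the Gaussian is at most $\sum p_\ell$, which is small for large $\ell_0$. Smoothness and the Gaussian tails are clear.

Let $n=N_\ell$, so that $n^{-1/2}=\ell^4p_\ell^{3/2}$, and consider any one sample. As $M(t)\asymp t$, (3.1) shows that the center $A\theta=tv$ in (A.6) has $t$ of exact order $n^{-1/2}$ in probability. Its direction $v$ is asymptotically uniform. We may thus work on the event of the previous proof, restricted further so that $\sqrt n\,t$ lies in a fixed compact subset of $(0,\infty)$. On this event,
$$w_\ell\rho_\ell=o(t),\qquad t=o(\rho_\ell),\qquad\lambda=o(p_\ell^{1+\gamma}).$$
With $\bar\rho_\ell:=p_\ell^{2/3}$, we also have $\rho_\ell=o(\bar\rho_\ell)$ and $F(2\bar\rho_\ell)=p_\ell(1+o(1))$. The $\ell$-th shell therefore carries all but $o(p_\ell)$ of the mass within distance $2\bar\rho_\ell$ of the origin.

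*Ranks inside the shell.* Uniformly on the $\ell$-th shell,
$$(|X-tv|-\rho_\ell)/t=-v'U+o(1),\qquad T(X-tv)=T(U)+o(1).$$
Let $Q$ be the distribution function of the coordinate $U_1$. Since $D(0)=O(\lambda)$, for fixed $y\in(0,1)$ we obtain
$$D(yp_\ell)=-p_\ell\,q(y)T(v)+o(p_\ell),\qquad q(y):=\frac{\mathrm E[\mathbf 1\{Q(U_1)\le y\}(kU_1^2-1)]}{k-1}.\tag{A.11}$$
The density of $U_1$ is proportional to $(1-x^2)^{(k-3)/2}$. Hence $q(y)$ is a positive multiple of $-x(1-x^2)^{(k-1)/2}$, evaluated at $x=Q^{-1}(y)$. In particular, $q>0$ on $(0,1/2)$ and $q(1-y)=-q(y)$. Since $y^{\gamma-1}$ is strictly decreasing,
$$q_\gamma:=\int_0^1q(y)\,\gamma y^{\gamma-1}dy>0.$$

*Ranks beyond the shell.* Fix $y>1$. For large $\ell$ and all $p\ge yp_\ell$, we have $r(p)\ge\bar\rho_\ell$. Thus $\varepsilon(p)\le C\lambda/\max(p,\bar\rho_\ell)$, and Lemma A.2 gives
$$|D(p)|\le C\lambda+C\lambda\sqrt p/\max(p,\bar\rho_\ell).\tag{A.12}$$
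In particular, (A.11) holds for $y>1$ with $q(y):=0$. Because $D$ is 1-Lipschitz, (A.11) is uniform on $[0,2]$. Because $\lambda=o(p_\ell)$, it remains valid when $p=yp_\ell$ is replaced by $\hat p$.

By (A.12) and (A.10), the range $p>2p_\ell$ contributes to the integral in (A.6) at most
$$C\lambda\bar\rho_\ell^{\,\gamma-1/2}\le C\ell^4p_\ell^{(1-2\gamma)/6}\,p_\ell^{1+\gamma}=o(p_\ell^{1+\gamma}).$$

*Conclusion.* The measures $p_\ell^{-\gamma}dK(yp_\ell)$ converge weakly on $[0,2]$ to $c\gamma y^{\gamma-1}dy$. Therefore, in sample $i$,
$$B_i=-\sqrt{n_i}\,p_\ell^{1+\gamma}\{c\,q_\gamma T(v_i)+o_P(1)\},$$
where $v_1,\dots,v_m$ are asymptotically independent and uniform. This term dominates $\Delta_i^0$, and (A.8) yields
$$\frac{\beta_h'\tilde\beta_j}{p_\ell^{1+\gamma}}=-\frac{c\,q_\gamma\,k(k+2)}{\mathcal J_k(K,g)}\cdot\frac{\sum_i\kappa_i\omega_{i,jh}(\beta_j'v_i)(\beta_h'v_i)}{\sum_i\kappa_i\omega_{i,jh}^2}+o_P(1).$$
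By (A1), the limit law has no atom at zero. Finally,
$$p_\ell^{1+\gamma}\ge\ell^{-4}n^{-(1+\gamma)/3}\ge\ell\,\eta_n\,n^{-(1+\gamma)/3},$$
which completes the proof. $\square$
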